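# Necessary and Sufficient Conditions for Stability of LMS Without Sub-Gaussian Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guo, Ljung and Wang proved that persistence of excitation is equivalent to exponential stability of LMS in all moments when the signal is a summable, time-varying filtering of $\phi$-mixing noise with jointly sub-Gaussian tails. We improve this theorem in two ways. First, suppose that the filter forgets exponentially and that the noise is exponentially mixing with bounded first moments. Then no further tail hypothesis is needed: LMS is stable if and only if the signal is persistently exciting and products of consecutive signal norms obey a certain moment bound. Stationarity is not required, and geometrically ergodic Markov chains are included. Second, for arbitrary summable filters and arbitrary mixing rates, we replace the sub-Gaussian hypothesis by a weaker one adapted to the decay of the filter. For each decay profile, this hypothesis is also necessary when the noise is nonnegative and i.i.d. and the filter equals the profile. In particular, the exponent 2 in the sub-Gaussian hypothesis can be lowered to 1, and no further.

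**Index Terms**—Exponential stability, heavy tails, LMS algorithm, mixing, nonstationary signals.

## I. INTRODUCTION

### A. The Contribution

Given regressors $\phi_k\in\mathbb R^d$, observations $y_k$ and a step-size $\mu>0$, the least mean squares (LMS) algorithm computes

$$x_{k+1}=x_k+\mu\phi_k(y_k-\phi_k^Tx_k).\tag{1}$$

Its errors are propagated by the matrices

$$\beta_\mu(t,k)=(I-\mu\phi_t\phi_t^T)\cdots(I-\mu\phi_{k+1}\phi_{k+1}^T),\qquad \beta_\mu(k,k)=I.$$

We call LMS *stable* if for every $p\ge1$ there are $M,\alpha,\mu^*>0$ such that

$$\big[E\|\beta_\mu(t,k)\|^p\big]^{1/p}\le Me^{-\alpha\mu(t-k)},\qquad t\ge k\ge0,\quad 0<\mu<\mu^*.\tag{2}$$

Guo, Ljung and Wang [1] studied this property for signals

$$\phi_k=\sum_{j\in\mathbb Z}A(k,j)\varepsilon_{k-j}+\xi_k,\qquad \|A(k,j)\|\le a_j,\qquad 0<A:=\sum_ja_j<\infty,\tag{3}$$

where the matrices $A(k,j)$ and the bounded sequence $\xi_k$ are deterministic. They assumed that the noise $\{\varepsilon_k\}$ is $\phi$-mixing and that, for some $c,K>0$ and all finite $J\subset\mathbb Z$,

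$$E\exp\Big(c\sum_{i\in J}\|\varepsilon_i\|^2\Big)\le K^{|J|}.\tag{4}$$

Their Theorem 2 states that LMS is then stable if and only if, for some integer $h\ge1$ and some $\delta>0$,

$$\sum_{i=k+1}^{k+h}E[\phi_i\phi_i^T]\ge\delta I,\qquad k\ge0.\tag{5}$$

The excitation condition (5) is therefore exact, but the tail condition (4) is only a hypothesis. We identify the condition that should take its place:

*For every $q\ge1$ there are $c,M>0$ such that*

$$E\prod_{j=k+1}^{k+n}(1+c\|\phi_j\|)^q\le Me^{n},\qquad k\ge0,\ n\ge1.\tag{6}$$

The base $e$ may be replaced by any fixed number above 1, by Jensen's inequality. It must not depend on $q$.

Our results are as follows.

- Conditions (5) and (6) are necessary for stability, for every signal process (Theorem 1).
- They are sufficient for (3) when the filter forgets exponentially and the noise is exponentially mixing with bounded first moments (Theorem 2). The signal may be nonstationary and the noise dependent. Examples show that neither exponential hypothesis can simply be dropped.
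- For every summable filter and every mixing rate, the theorem of [1] remains true with $\|\varepsilon_i\|$ in place of $\|\varepsilon_i\|^2$ in (4). A still weaker condition, determined by $\{a_j\}$, suffices, and it is sharp for each $\{a_j\}$ (Theorem 3).

### B. Earlier Work

For bounded $\phi$-mixing signals, the equivalence of (2) and (5) is due to Guo [2]. Guo and Ljung treated unbounded signals with tails lighter than Gaussian [3] and derived the consequences for tracking [4]. The Gaussian case was reached in [1].

A second line of work assumes a Markov structure. Priouret and Veretennikov [5] proved stability under a super-Lyapunov drift condition, which relaxes (4) for state-space models with i.i.d. innovations. Durmus, Moulines, Naumov, Samsonov and Wai [6] extended this to nonsymmetric matrices and decreasing steps, with matrix entries growing like a power of the logarithm of the drift function. These conditions are sufficient ones. For constant-step LMS, Corollary 2 below gives a necessary and sufficient condition under ordinary geometric ergodicity. We do not treat the more general recursions of [6].

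Li and Wu [7] recently showed that second moments suffice for pathwise contraction with stationary signals. They also gave two examples in which the signal has all moments but the stationary LMS error has none: a uniformly ergodic chain with Gaussian marginals, and an autoregression. So marginal moments cannot decide (2). Both types of signal lie within the scope of Theorem 2.

Several of our tools are standard. The expansion of a product over subsets is used in [1, Lemma 5]. Averaging the logarithm of a polynomial over its argument comes from potential theory. The proof of Theorem 2 combines Vitali's covering argument, the reverse maximal inequality of Stein [8], and a Peierls-type count of intervals.

## II. THE MAIN RESULTS

### A. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|X\|_p=(E\|X\|^p)^{1/p}$. A *window* $W$ is a set of $n\ge1$ consecutive integers. The letter $C$ denotes constants that may change from line to line but never depend on $\mu$, on time indices or on the window.

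Events $\{D_k\}$ are called *$\eta$-sparse* if there are $C,\gamma>0$ such that

$$P\Big(\sum_{k\in W}1_{D_k}>\eta n\Big)\le Ce^{-\gamma n}$$

for every window on which they are defined. The termwise union of an $\eta$-sparse and an $\eta'$-sparse family is $(\eta+\eta')$-sparse.

For the model (3), put

$$\phi_k^{(r)}=\xi_k+\sum_{|j|\le r}A(k,j)\varepsilon_{k-j},\qquad \tau_k(r)=\sum_{|j|>r}a_j\|\varepsilon_{k-j}\|,\qquad \Omega(x)=\sum_j\log(1+a_jx).$$

Thus $\|\phi_k-\phi_k^{(r)}\|\le\tau_k(r)$, and $\Omega(x)\le Ax$ for $x\ge0$.

Our basic assumption on the noise is a weighted form of $\phi$-mixing.

**A1)** The noise is adapted to a filtration $\{\mathcal F_k\}$, and $\sup_kE\|\varepsilon_k\|<\infty$. There are an adapted sequence $V_k\ge1$ with $\sup_kEV_k<\infty$, a constant $C_0\ge1$ and numbers $\chi(l)\downarrow0$ such that, for all $k$, all $l\ge1$ and all $B\in\sigma(\varepsilon_i,\ i\ge k+l)$,

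$$|P(B\mid\mathcal F_k)-P(B)|\le\chi(l)V_k,\qquad E[V_{k+l}\mid\mathcal F_k]\le C_0+\chi(l)V_k.\tag{7}$$

Every $\phi$-mixing noise with bounded first moments satisfies A1), with $V_k\equiv1$.

### B. The Main Results

We begin with a result that needs no model for the signal.

**Theorem 1:** Let $\{\phi_k\}$ be any random sequence in $\mathbb R^d$.

1) If LMS is stable, then (5) and (6) hold.

2) Let $\lambda_0>0$. LMS is stable, with any $\alpha<\lambda_0$ in (2), if both of the following hold.

a) For every $p\ge1$ there is $C$ such that, for all small $\mu$ and all windows of positive integers,

$$E\prod_{j\in W}\max(1,\mu\|\phi_j\|^2)^p\le C\exp(C\mu^2n).\tag{8}$$

b) For every $\lambda\in(0,\lambda_0)$ and $\eta>0$ there are $T$ and $L$ such that the complements of the events

$$G_k=\Big\{\sum_{i=k+1}^{k+T}\phi_i\phi_i^T\ge\lambda TI,\ \ \max_{k<i\le k+T}\|\phi_i\|\le L\Big\},\qquad k\ge0,$$

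are $\eta$-sparse.

The converse of part 1) holds under the following assumption.

**A2)** There are $\gamma_0>0$ and numbers $0\le b_0\le b_1\le\cdots$ such that

$$\chi(l)\le Ce^{-\gamma_0l},\qquad \sup_kP(\|\varepsilon_k\|>b_l)\le Ce^{-\gamma_0l},\qquad A_*:=\sum_ja_jb_{|j|}<\infty.$$

If $a_j\le C\rho^{|j|}$ with $\rho<1$, the last two requirements follow from A1), by Markov's inequality with $b_l=\rho^{-l/2}$. This covers all uniformly exponentially stable, time-varying state-space models with bounded input matrices. The two requirements also hold if $a_j=O(|j|^{-s})$ and $\sup_kE\exp(\|\varepsilon_k\|^\theta)<\infty$, where $\theta>0$ and $\theta(s-1)>1$.

**Theorem 2:** Let $\{\phi_k\}$ be given by (3), and assume A1) and A2). Then LMS is stable if and only if (5) and (6) hold. In that case any $\alpha<\delta/h$ may be used in (2).

For arbitrary filters and mixing rates, we use a condition on the noise instead.

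**A3)** For every $q\ge1$ there are $c,K>0$ such that, for all finite $J\subset\mathbb Z$,

$$E\exp\Big(q\sum_{i\in J}\Omega(c\|\varepsilon_i\|)\Big)\le K^{|J|}.$$

**Theorem 3:**

1) Let $\{\phi_k\}$ be given by (3), and assume A1) and A3). Then LMS is stable if and only if (5) holds. In that case any $\alpha<\delta/h$ may be used in (2).

2) Let $a_j\ge0$ be summable and not all zero. Let $\{\varepsilon_k\}$ be scalar, nonnegative, integrable and i.i.d., and put $\phi_k=\sum_ja_j\varepsilon_{k-j}$. If LMS is stable, then A3) holds.

The proofs of Theorems 1–3 are in Section IV.

**Corollary 1:** Theorem 2 of [1] remains true when (4) is weakened to

$$E\exp\Big(c\sum_{i\in J}\|\varepsilon_i\|\Big)\le K^{|J|}.\tag{9}$$

Conversely, take any nonnegative i.i.d. noise with finite variance that violates (9) for every $c>0$. Then there is a summable, causal, time-invariant filter for which (5) holds but LMS is not stable.

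*Proof:* Since $\Omega(cx)\le cAx$, condition (9) implies A3).

For the converse, let $\Lambda(x)=-\log P(\varepsilon_0>x)$. This function is finite, and $\liminf_{x\to\infty}\Lambda(x)/x=0$. Choose $z_l$ with $l(\Lambda(z_l)+l+1)/z_l\le2^{-l}$. For each $l\ge1$, give the filter $\lceil\Lambda(z_l)\rceil+l$ coefficients equal to $l/z_l$. The filter is summable, and $\Omega(cz_l)\ge\Lambda(z_l)+l$ once $cl\ge2$. Hence $E\exp\Omega(c\varepsilon_0)=\infty$ for every $c>0$. Part 2) of Theorem 3 excludes stability, while $0<E\phi_k^2<\infty$. □

**Remark 1:** Condition A3) allows tails much heavier than exponential when the filter decays quickly. If $a_j=O(|j|^{-s})$ with $s>1$, then $\Omega(x)\le C(1+x^{1/s})$. So $\|\varepsilon_i\|$ may be replaced by $\|\varepsilon_i\|^{1/s}$ in (9). For geometric decay, $\Omega(x)\le C(1+\log^2(1+x))$.

**Corollary 2:** Let $\{X_k\}_{k\ge0}$ be a Markov chain with kernel $\mathsf P$ and invariant law $\pi$. Suppose that there are $V\ge1$ and $\rho<1$ with $\pi(V)<\infty$, $EV(X_0)<\infty$ and

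$$\sup_{|g|\le V}|\mathsf P^lg(x)-\pi(g)|\le C\rho^lV(x).$$

Let $\phi_k=f(X_k)$ have bounded first moments. Then LMS is stable if and only if (5) and (6) hold. Condition (5) alone suffices if, for every $q$, there is $C_q$ with $(1+\|f\|)^q\,\mathsf PV\le C_qV$.

*Proof:* For $k\ge0$, take $\varepsilon_k=f(X_k)$, $V_k=V(X_k)$ and the natural filtration. For $k<0$, take $\varepsilon_k=0$, $V_k=1$ and $\mathcal F_k$ trivial. With the identity filter, A1) and A2) hold, so Theorem 2 applies.

For the last claim, put $u=(1+\|f\|)^q$ and note that $\mathsf P^jV\le CV$ for all $j\ge0$. For $0\le i_1<\dots<i_n$, the Markov property gives

$$E\Big[V(X_{i_n+1})\prod_{l\le n}u(X_{i_l})\Big]\le CC_q\,E\Big[V(X_{i_{n-1}+1})\prod_{l<n}u(X_{i_l})\Big].$$

Iterating gives A3), so Theorem 3 applies. □

**Remark 2:** The drift condition of [6] reads $\mathsf PV\le e^{-c(\log V)^\theta}V$ outside a sublevel set of $V$, with $\mathsf PV$ bounded on that set. It is combined there with a bound on $\|f\|^2$ by a power of $\log V$. Under the same conditions on the chain, Corollary 2 allows $\|f\|\le C\exp((\log V)^{\theta'})$ for any $\theta'<\theta$.

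Two examples mark the limits of Theorem 2.

**Example 1 (mixing rate, and the base in (6)):** Fix $s\in(0,1]$. Divide the positive integers into consecutive segments, the $m$th consisting of $m^2$ cycles of length $m$. Let $L_m\in\{0,\dots,m^2\}$ be independent, with

$$P(L_m\ge j)=\exp(-m^2-(j-1)m^s),\qquad 1\le j\le m^2.$$

At the last instant of each of the first $L_m$ cycles of segment $m$, let $\phi_k=e^{m^s}$, and call this a spike. Elsewhere let $\phi_k=1$. Clearly (5) holds.

Given the past, a spike of the current segment at distance at least $l$ has probability at most $\exp(-m^s\max(1,l/m))\le e^{-l^s}$. Since the segments are independent, the signal is $\phi$-mixing with rate $e^{-l^s}$.

With $\mu=1/m$, the $L_1$ norm of the product $\beta_\mu$ over segment $m$ is at least

$$e^{-m^2-m^{2+s}}\big[(e^{2m^s}/m-1)/e\big]^{m^2}\longrightarrow\infty.$$

Thus LMS is not stable.

Within a window, every spike of segment $m$ except the first can be charged to its own cycle, which lies in the window. The first spikes contribute at most $\exp(q\sum_{m:L_m\ge1}m)$ to the product in (6), and this has finite mean. Two conclusions follow.

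- Let $s<1$. Choose $m_0$ with $qm^s\le m/2$ for $m>m_0$, and take $c=e^{-m_0}/(2q)$. Then (6) holds. So stretched-exponential mixing is not enough in Theorem 2.
- Let $s=1$. Then A1) and A2) hold with the identity filter, and $E\prod_{j\in W}(1+|\phi_j|)^q\le C(2e)^{qn}$ for every $q$. So the base in (6) cannot be allowed to depend on $q$.

**Example 2 (filter memory):** Let the noise be scalar and independent. For $l\ge1$, let $\varepsilon_{l^2}=l^2$ with probability $e^{-\sqrt l}$, and let all other noise values be zero. Put $\xi_k=1$ and $A(k,k-l^2)=-l^{-2}$ for $l^2<k\le l^2+l$, with all other coefficients zero.

We may take $a_j=j^{-2}$ for $j\ge1$, and the noise has bounded moments of every order. Moreover, $\phi_k\in\{0,1\}$, and (5) and (6) hold. But $\beta_\mu(l^2+l,l^2)=1$ with probability $e^{-\sqrt l}$, so LMS is not stable. Hence the link between tails and memory in A2) cannot be omitted.

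## III. PERFORMANCE OF ADAPTIVE TRACKING

Suppose that $y_k=\phi_k^Tx_k^*+v_k$. Put $\Delta_k=x_k^*-x_{k-1}^*$ and $\tilde x_k=x_k-x_k^*$. The summation-by-parts argument below is standard (cf. [4]). It carries the usual tracking bounds over to the signals of Section II.

**Theorem 4:** Assume either A1), A2), (5) and (6), or A1), A3) and (5), for the signal (3). Suppose that, for some $r>2$ and $H\in[1/2,1]$, we have $\|\tilde x_1\|_r<\infty$ and

$$\Big\|\sum_{i\in W}\phi_iv_i\Big\|_r\le\sigma_vn^H,\qquad \Big\|\sum_{i\in W}\Delta_i\Big\|_r\le\sigma_\Delta n^H$$

for all windows of positive integers. Then, for any $\alpha\in(0,\delta/h)$ and all small $\mu$,

$$\|\tilde x_{t+1}\|_2\le C\big(e^{-\alpha\mu t}\|\tilde x_1\|_r+\sigma_v\mu^{1-H}+\sigma_\Delta\mu^{-H}\big).$$

The case $H=1$ describes worst-case disturbances, and $H=1/2$ describes weakly dependent zero-mean ones.

*Proof:* Let $S_k=\sum_{i=k}^t(\mu\phi_iv_i-\Delta_{i+1})$. Solving (1) and summing by parts gives

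$$\tilde x_{t+1}=\beta_\mu(t,0)(\tilde x_1+S_1)+\mu\sum_{k=1}^t\beta_\mu(t,k)\phi_k\phi_k^TS_k.$$

LMS is stable by Theorem 2 or 3, so the signal has bounded moments of every order by (6). Apply Hölder's inequality and (2). The result follows because both $t^He^{-\alpha\mu t}$ and $\mu\sum_{j\ge0}(j+1)^He^{-\alpha\mu j}$ are $O(\mu^{-H})$. □

## IV. PROOF OF THEOREMS 1, 2, AND 3

### A. Proof of Theorem 1

*Necessity of (6):* Fix $q\ge1$, use (2) with $p=dq$, and fix $\mu_0\in(0,\mu^*)$. Write $z_j=\|\phi_j\|^2$. We have $\det(I-\mu\phi_j\phi_j^T)=1-\mu z_j$ and $|\det\beta_\mu|\le\|\beta_\mu\|^d$. Therefore

$$E\prod_{j\in W}|1-\mu z_j|^q\le M^p,\qquad 0<\mu\le\mu_0.\tag{10}$$

Single factors may vanish, so we average over the step-size. Let $\mu_1=\mu_0e^{-6q}$, and let $\omega(d\mu)=d\mu/(6q\mu)$, a probability measure on $[\mu_1,\mu_0]$.

On this interval, the positive part of $\log|1-\mu z|$ is at least $\log\max(1,\mu_1z/2)$. The $\omega$-integral of the negative part is at most

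$$\frac1{6q}\int_0^2-\log|1-u|\,\frac{du}u=\frac{\pi^2/4}{6q}<\frac1{2q}.$$

Integrate (10) against $\omega$ and apply Jensen's inequality in $\mu$. This gives

$$E\prod_{j\in W}\max(1,\mu_1z_j/2)^q\le M^pe^{n/2}.$$

For $c=\sqrt{\mu_1/2}/(2q)$ we have $1+c\|\phi_j\|\le e^{1/(2q)}\max(1,\mu_1z_j/2)$. Hence (6) holds.

*Necessity of (5):* By (6), $\sup_{j\ge1}\|\phi_j\|_4<\infty$. Use (2) with $p=4$, and fix $\mu$ and $n$ with $Me^{-\alpha\mu n}\le1/2$. For a deterministic unit vector $u$ and $t=k+n$,

$$u-\beta_\mu(t,k)u=\mu\sum_{j=k+1}^t\beta_\mu(t,j)\phi_j\phi_j^Tu.$$

The left side has $L_1$ norm at least $1/2$. By Hölder's inequality, the right side has $L_1$ norm at most $C\mu\sum_j\|\phi_j^Tu\|_2$. Thus $\sum_jE(\phi_j^Tu)^2$ is bounded away from zero, uniformly in $k$ and $u$. This is (5).

*Part 2):* Given $\alpha<\lambda_0$, choose $\lambda'<\lambda<\lambda_0$ and $\eta\in(0,1)$ with $(1-\eta)\lambda'>\alpha$. Take $T$ and $L$ from b). If $\mu L^2T\le1$, expanding the product shows that on $G_k$,

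$$\|\beta_\mu(k+T,k)\|\le1-\mu\lambda T+(\mu L^2T)^2.$$

For small $\mu$, this is at most $e^{-\mu\lambda'T}$.

Let $n=t-k$, and let $N$ count the indices $i\in[k,t-T]$ for which $G_i$ occurs. Some residue class modulo $T$ contains at least $N/T$ of these indices, and the corresponding blocks are disjoint. Every remaining factor has norm at most $\max(1,\mu\|\phi_j\|^2)$. Consequently

$$\|\beta_\mu(t,k)\|\le e^{-\mu\lambda'N}\prod_{j=k+1}^t\max(1,\mu\|\phi_j\|^2).$$

By b), for small $\mu$,

$$\|e^{-\mu\lambda'N}\|_{2p}\le e^{-\mu\lambda'(1-\eta)(n-T)}+Ce^{-\gamma n/(2p)}\le Ce^{-\mu\lambda'(1-\eta)n}.$$

The Schwarz inequality and (8) now give (2). □

Three lemmas prepare the remaining proofs. Put $C_1=C_0+\chi(1)$. By (7),

$$E[V_{k+l}\mid\mathcal F_k]\le C_1V_k,\qquad l\ge0.\tag{11}$$

**Lemma 1:** Under A1), for every $\eta>0$ there is $R$ such that the events $\{V_k>R\}$ are $\eta$-sparse.

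*Proof:* Choose $\zeta\in(0,1)$ with $C_1\zeta^\eta<1$. Then choose $l$ and $R$ with $C_0/R+\chi(l)\le\zeta$. We have

$$E[V_{k+l}\mid\mathcal F_k]\le C_1\zeta^{1\{V_k>R\}}V_k.$$

Let $S$ count the events $\{V_k>R\}$ along $N$ successive terms of a progression with step $l$. Iterating and using $V_k\ge1$ gives $E\zeta^{-S}\le CC_1^N$. Hence $P(S>\eta N)\le C(C_1\zeta^\eta)^N$. Every window splits into $l$ such progressions. □

**Lemma 2:** Assume (3), A1), (5) and $\sup_{k\ge1}\|\phi_k\|_4<\infty$. Suppose also that

$$\text{for all }\kappa,\eta>0,\text{ the events }\{\tau_k(r)>\kappa\}\text{ are }\eta\text{-sparse for all large }r.\tag{12}$$

Then condition b) of Theorem 1 holds with $\lambda_0=\delta/h$.

*Proof:* We first show that

$$\sup_{k\ge0}\Big\|\frac1T\sum_{i=k+1}^{k+T}\big(\phi_i\phi_i^T-E\phi_i\phi_i^T\big)\Big\|_1\to0\qquad(T\to\infty).\tag{13}$$

Let $g$ be the projection onto a large ball. The fourth moments are bounded, and $\sup_kE\tau_k(r)\to0$ as $r\to\infty$. So we may replace $\phi_i\phi_i^T$ by $g(\phi_i^{(r)})g(\phi_i^{(r)})^T$, with a uniformly small $L_1$ error. The entries of the new matrices are bounded functions of $\varepsilon_{i-r},\dots,\varepsilon_{i+r}$. By (7), their covariances at lag $l>2r$ are $O(\chi(l-2r))$, uniformly in $i$. The variances of their averages therefore tend to zero uniformly, and (13) follows.

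Fix $\eta\in(0,1)$ and $\lambda<\lambda_1<\delta/h$. By (5) and (13), there are $T$ and $L$ such that, for every $k\ge0$, the tuple $(\phi_{k+1},\dots,\phi_{k+T})$ lies with probability at least $1-\eta$ in the compact set

$$\mathcal K=\Big\{(z_1,\dots,z_T):\ \sum_iz_iz_i^T\ge\lambda_1TI,\ \ \max_i\|z_i\|\le L-1\Big\}.$$

Measure distances between tuples by $\max_i\|z_i-z_i'\|$. Choose $\kappa>0$ so that every tuple within $2\kappa$ of $\mathcal K$ satisfies the inequalities defining $G_k$. Then choose $r$ so that the events $\{\tau_k(r)>\kappa\}$ are $(\eta/T)$-sparse and each has probability at most $\eta/T$.

Let $B_k$ be the event that $(\phi^{(r)}_{k+1},\dots,\phi^{(r)}_{k+T})$ is farther than $\kappa$ from $\mathcal K$. Then $P(B_k)\le2\eta$ and

$$G_k^c\subset B_k\cup\bigcup_{i=1}^T\{\tau_{k+i}(r)>\kappa\}.\tag{14}$$

Take $R$ from Lemma 1, and take $l$ with $\chi(l)R\le\eta$. The event $B_k$ depends only on $\varepsilon_{k+1-r},\dots,\varepsilon_{k+T+r}$. So (7) gives

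$$P(B_k\mid\mathcal F_{k-r-l})\le3\eta+1\{V_{k-r-l}>R\}.$$

Along each progression with step $T+2r+l$, the variables $1_{B_k}-P(B_k\mid\mathcal F_{k-r-l})$ are martingale differences bounded by 1. By the Azuma–Hoeffding inequality, a sum of $N$ of them exceeds $\eta N$ with probability at most $e^{-\eta^2N/2}$. It follows that $\{B_k\}$ is $5\eta$-sparse. By (14), $\{G_k^c\}$ is $6\eta$-sparse. Since $\eta$ was arbitrary, b) holds. □

For the next lemma and the proof of Theorem 2, put $\gamma=\gamma_0/3$ and $\nu=\gamma/30$. Write $[i\pm\ell]$ for the integer interval $[i-\ell,i+\ell]$.

**Lemma 3:** Assume A1) and A2). For $i\in\mathbb Z$ and $\ell\ge1$, let $B(i,\ell)\in\sigma(\varepsilon_j,\ j\in[i\pm2\ell])$ satisfy $P(B(i,\ell))\le Ce^{-\gamma\ell}$. Given a window $W$ and an integer $\ell_0\ge1$, let $\mathcal U$ be the union of all intervals $[i\pm\ell]$ that meet $W$, have $\ell\ge\ell_0$, and for which $B(i,\ell)$ occurs. Then

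$$Ee^{\nu|\mathcal U|}\le C\exp\big(Cne^{-\nu\ell_0}\big),$$

where $C$ does not depend on $\ell_0$.

*Proof:* Let $B=B(i,\ell)$. Conditioning first on $\mathcal F_{i+2\ell}$ and using (7) and (11), we obtain

$$E[1_BV_{i+3\ell}\mid\mathcal F_{i-3\ell}]\le C_0P(B\mid\mathcal F_{i-3\ell})+\chi(\ell)C_1V_{i-3\ell}\le Ce^{-\gamma\ell}V_{i-3\ell}.$$

Call a finite family of pairs $(i_s,\ell_s)$ *separated* if the intervals $[i_s\pm3\ell_s]$ are disjoint. For such a family, apply the last inequality from right to left, using (11) in the gaps. This gives

$$P\Big(\bigcap_sB(i_s,\ell_s)\Big)\le C\prod_sCe^{-\gamma\ell_s}.\tag{15}$$

Exactly $n+2\ell$ intervals of radius $\ell$ meet $W$. By the Borel–Cantelli lemma, almost surely only finitely many pairs contribute to $\mathcal U$. List them by decreasing radius, and keep each pair that is separated from those already kept. Every contributing interval then lies in $[i_s\pm7\ell_s]$ for some kept pair. Hence $|\mathcal U|\le15\sum_s\ell_s$.

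Now sum (15) over all possible kept families, including the empty one. Since $\gamma-15\nu=\gamma/2$,

$$Ee^{\nu|\mathcal U|}\le C\prod_{\ell\ge\ell_0}\big(1+Ce^{-\gamma\ell/2}\big)^{n+2\ell}\le C\exp\big(Cne^{-\gamma\ell_0/4}\big).$$

As $\nu\le\gamma/4$, this proves the lemma. □

### B. Proof of Theorem 2

Necessity is part 1) of Theorem 1. Assume now (5) and (6). The signal has bounded fourth moments, so by Theorem 1 and Lemma 2 it suffices to prove (12) and (8).

*Step 1: Proof of (12).* By A2), the events

$$B^\varepsilon(i,\ell)=\{\|\varepsilon_i\|>b_{\lfloor\ell/3\rfloor}\}$$

satisfy the hypotheses of Lemma 3. Form $\mathcal U$ with $\ell_0=r$. If $k\in W\setminus\mathcal U$, then $\|\varepsilon_{k-j}\|\le b_{|j|}$ whenever $|j|>r$. Thus, for large $r$,

$$\tau_k(r)\le\sum_{|j|>r}a_jb_{|j|}\le\kappa.$$

Also $P(|\mathcal U|>\eta n)\le C\exp((Ce^{-\nu r}-\nu\eta)n)$, which decays exponentially in $n$ when $r$ is large. This proves (12).

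*Step 2: Intervals on which the signal is large.* Fix $p\ge1$, and put $\zeta=\nu/(4p)$. Choose $q\ge\max(1,2(2+\gamma)/\zeta)$, and take $c$ from (6). Decrease $c$ if necessary so that $12cA_*\le\zeta$. For $j\ge1$, define

$$Y_j=\log(1+c\|\phi_j\|),\qquad Y_j^{(\ell)}=\log(1+c\|\phi_j^{(\ell)}\|),$$

and let both be zero for $j\le0$. Write $S(i,\ell)$ and $S'(i,\ell)$ for the sums of $Y_j$ and $Y_j^{(\ell)}$, respectively, over $j\in[i\pm\ell]$. By (6) and Markov's inequality,

$$P\big(S(i,\ell)\ge\zeta\ell/2\big)\le Me^{2\ell+1-q\zeta\ell/2}\le Ce^{-\gamma\ell}.\tag{16}$$

Let $N(i,\ell)$ be the event that $\|\varepsilon_{i'}\|>b_{|i'-j|}$ for some $j\in[i\pm\ell]$ and some $i'$ with $|i'-j|>\ell$. By A2), its probability is at most $Ce^{-\gamma\ell}$. Outside $N(i,\ell)$, we have $\tau_j(\ell)\le A_*$ throughout $[i\pm\ell]$, and so

$$|S(i,\ell)-S'(i,\ell)|\le(2\ell+1)cA_*\le\zeta\ell/4.\tag{17}$$

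By (16) and (17), Lemma 3 applies to the events

$$B(i,\ell)=\{S'(i,\ell)\ge3\zeta\ell/4\}\cup B^\varepsilon(i,\ell).$$

Let $\mathcal U$ be the resulting set for a window $W$ of positive integers and a given $\ell_0$. We claim that

$$[i\pm\ell]\cap W\ne\emptyset,\quad \ell\ge\ell_0,\quad S(i,\ell)\ge\zeta\ell\quad\Longrightarrow\quad[i\pm\ell]\subset\mathcal U.\tag{18}$$

Outside $N(i,\ell)$, inequality (17) shows that $B(i,\ell)$ occurs. On $N(i,\ell)$, take $i'$ and $j$ as in its definition, and put $\ell'=|i'-j|>\ell$. Then $B^\varepsilon(i',3\ell')$ occurs, and $[i\pm\ell]\subset[i'\pm3\ell']$. This proves (18).

*Step 3: Proof of (8).* Let $\mu\le\min(1,c^2)$ be small enough that

$$\ell_0:=\big\lfloor\zeta^{-1}\log(1+c/\sqrt\mu)\big\rfloor\ge1.$$

Put $Z_j=Y_j$ if $j\in W$ and $\mu\|\phi_j\|^2>1$, and $Z_j=0$ otherwise. Since $\sqrt\mu\le c$,

$$\prod_{j\in W}\max(1,\mu\|\phi_j\|^2)\le\exp\Big(2\sum_jZ_j\Big).\tag{19}$$

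For each $k$ with $Z_k>0$, let $\ell(k)$ be the largest $\ell$ such that $\sum_{j\in[k\pm\ell]}Z_j\ge\zeta\ell$. Because $Z_k\ge\zeta\ell_0$, we have $\ell(k)\ge\ell_0$. By (18), $[k\pm\ell(k)]\subset\mathcal U$.

List these intervals by decreasing radius, and keep each one that is disjoint from those already kept. Denote the kept intervals by $[k_s\pm\ell_s]$. The intervals $[k_s\pm2\ell_s]$ cover the support of $Z$. By the maximality of $\ell_s$, the sum of $Z$ over $[k_s\pm2\ell_s]$ is less than $2\zeta\ell_s$. Hence

$$\sum_jZ_j\le2\zeta\sum_s\ell_s\le\zeta|\mathcal U|.$$

Since $2p\zeta\le\nu$, (19) and Lemma 3 give

$$E\prod_{j\in W}\max(1,\mu\|\phi_j\|^2)^p\le C\exp\big(Cne^{-\nu\ell_0}\big).$$

Finally, $e^{-\nu\ell_0}\le e^\nu(\sqrt\mu/c)^{4p}\le C\mu^2$. This proves (8) and the theorem. □

### C. Proof of Theorem 3

*Part 1):* Necessity of (5) again follows from Theorem 1. For sufficiency we prove (8) and (12). Note that (8), with $n=1$, also gives the bounded fourth moments required in Lemma 2.

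Fix $q\ge1$, and take $c$ from A3) for the exponent $q+4$. Put

$$\Xi_i=(1+\|\varepsilon_i\|)^4\exp\big(q\Omega(c\|\varepsilon_i\|)\big).$$

Some $a_j$ is positive, so $1+x\le Ce^{\Omega(cx)}$. Hence $E\prod_{i\in J}\Xi_i\le K_1^{|J|}$ for some $K_1$ and all finite $J$.

Suppose that random variables $U_i$ and deterministic summable weights $w_i\ge0$ satisfy

$$0\le U_i\le\min\big\{\Omega(c\|\varepsilon_i\|),\ w_i(1+\|\varepsilon_i\|)^4\big\}.$$

Then $e^{qU_i}\le1+qU_ie^{qU_i}\le1+qw_i\Xi_i$. Expanding the product over finite subsets of $\mathbb Z$ gives

$$E\exp\Big(q\sum_iU_i\Big)\le\prod_i(1+qK_1w_i)\le\exp\Big(qK_1\sum_iw_i\Big).\tag{20}$$

To prove (8), take $q=2p$. Let $s=\sqrt\mu$ satisfy $s\le c$ and $s\sup_k\|\xi_k\|\le1/2$, and put $R=1/(2As)$. The noise values of norm at most $R$ contribute at most $1/2$ to $s\|\phi_k\|$. Therefore

$$\max(1,s\|\phi_k\|)\le\prod_i\big(1+sa_{k-i}\|\varepsilon_i\|1\{\|\varepsilon_i\|>R\}\big).$$

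Apply (20) with

$$U_i=1\{\|\varepsilon_i\|>R\}\sum_{k\in W}\log(1+sa_{k-i}\|\varepsilon_i\|),\qquad w_i=sR^{-3}\sum_{k\in W}a_{k-i}.$$

Since $\sum_iw_i=8A^4\mu^2n$, we obtain (8).

To prove (12), take $q=1$ and

$$U_i=\sum_{k\in W,\ |k-i|>r}\log(1+ca_{k-i}\|\varepsilon_i\|),\qquad w_i=c\sum_{k\in W,\ |k-i|>r}a_{k-i}.$$

Then (20) gives

$$E\prod_{k\in W}(1+c\tau_k(r))\le\exp\Big(cK_1n\sum_{|j|>r}a_j\Big).$$

If $\tau_k(r)>\kappa$ for more than $\eta n$ indices, the product is at least $(1+c\kappa)^{\eta n}$. Markov's inequality yields (12) for large $r$. Lemma 2 and Theorem 1 now prove part 1).

*Part 2):* By Theorem 1, (6) holds. Fix $q>16$ and the corresponding $c$ and $M$. Let $\Lambda(x)=-\log P(\varepsilon_0>x)$. We show that

$$\Lambda(x)\ge(q/4-4)\,\Omega(cx)\qquad\text{whenever }\Omega(cx)\ge1.\tag{21}$$

We may assume $\Lambda(x)<\infty$. For $J\subset[1,n]$, restrict the expectation in (6) to the event that $\varepsilon_i>x$ for all $i\in J$. Since the noise is nonnegative and independent,

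$$q\sum_{k=1}^n\log\Big(1+cx\sum_{i\in J}a_{k-i}\Big)\le\Lambda(x)|J|+n+\log M.$$

Choose $J$ at random, including each index independently with probability $\rho=1/(4\Omega(cx))$. Take expectations, divide by $n$ and let $n\to\infty$. Truncation of the filter and monotone convergence give

$$qE\log(1+Y)\le\rho\Lambda(x)+1,\qquad Y=\sum_jY_j,\tag{22}$$

where the $Y_j$ are independent and equal $cxa_j$ with probability $\rho$, and zero otherwise.

By subadditivity, $E\log(1+Y)\le\rho\Omega(cx)=1/4$. Thus $P(Y>1)\le1/(4\log2)<1/2$, and so $P(Y-Y_j\le1)\ge1/2$. The function $\log(1+y)/y$, set equal to 1 at $y=0$, is decreasing. Hence, on $\{Y-Y_j\le1\}$,

$$Y_j\,\frac{\log(1+Y)}Y\ge\frac{Y_j\log(2+Y_j)}{1+Y_j}\ge\frac12\log(1+Y_j).$$

The last inequality is checked separately for $Y_j\le1$ and $Y_j\ge1$. Sum over $j$, and use the independence of $Y_j$ and $Y-Y_j$. We get

$$E\log(1+Y)\ge\rho\,\Omega(cx)/4=1/16.$$

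Substitution in (22) proves (21).

The function $\Omega$ is continuous and strictly increasing to infinity. So (21) implies $E\exp(q'\Omega(c\varepsilon_0))<\infty$ for $q'<q/4-4$. Since $q$ is arbitrary and the noise is independent, A3) follows. □

## V. CONCLUDING REMARKS

1) Persistence of excitation and the product bound (6) are necessary for stability of LMS in all moments, whatever the signal. They are also sufficient for the nonstationary signals (3) under A1) and A2). This class includes exponentially forgetting filters of exponentially $\phi$-mixing noise, and functions of geometrically ergodic Markov chains, with bounded first moments.

2) For all summable filters and all mixing rates, the theorem of [1] holds under A3). Among conditions involving only the profile $\{a_j\}$ and the law of $\|\varepsilon_0\|$ for i.i.d. noise, A3) cannot be weakened. The best exponent in (4) that works for every filter is 1.

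3) We have not characterized stability for a single fixed $p$, nor for signals that satisfy neither A2) nor A3). Examples 1 and 2 show that (5) and (6) are not the complete answer for such signals.
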